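\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\DeclareMathOperator{\per}{per}

\begin{document}
\title{Exponential Families Whose Sample Sums Survive Decentralized Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When sensors observe independent samples from a natural exponential family, their local sample sums are globally sufficient, however the sensors depend on one another. We ask for which dependent families the sums remain optimal once every sensor must quantize. We consider full families whose joint law is equivalent to the product of its marginals, with each sensor's observation having a density or being integer valued. For scalar observations we give the complete list, apart from one explicit family of negative binomial pairs that is left undecided. Three or more sensors that cannot be split into independent parts must be jointly Gaussian, or form a Poisson model with a common gamma intensity. Two sensors may also be bivariate binomial or share a common stream of counts. For models on the list, quantizing the sums is exactly optimal for every sample size, prior, cost and number of bits. In all other decided cases there is a fixed problem with one-bit quantizers whose loss does not vanish as the sample size grows. For vector observations with full support, the sums are optimal exactly when all dependence is Gaussian. For histograms on finite alphabets, an indivisible group of three or more sensors always incurs a loss, a pair with a binary member never does, and for $q$-ary pairs the largest log odds ratio that guarantees optimality is of order $q^{-1/2}$.
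\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ufficient} statistics owe much of their practical value to exponential families. In such a family any number of independent samples can be replaced by a sum. By the Pitman--Koopman--Darmois theorem, no other regular model with a fixed support has a sufficient statistic of fixed dimension (see, e.g., \cite{BN}). Sample means, energies, photon counts and histograms all arise in this way.

This paper concerns what remains of that reduction in a sensor network. Each sensor sees part of every sample and may send only a few bits to a fusion center. If the samples follow a natural exponential family, each sensor can compute its own part of the sum, and these parts together are sufficient for all the data. It is then natural to sum first and quantize afterwards.

Xu, Zhu and Chen \cite{XZC} showed that this order of operations needs justification: quantizing globally sufficient statistics can be worse than quantizing raw data. They proved that nothing is lost for conditionally independent sensors, extending the Bayesian optimality of likelihood ratio quantizers \cite{Tsi}. For dependent sensors they gave a sufficient condition based on the hidden variable model of \cite{CCV}, and asked for more general ones. Their condition requires that, given the parameter, the data at one sensor depend on the data at another only through the latter's statistic. A sum is unchanged when two samples are exchanged. For two or more independent and identically distributed (i.i.d.) samples, the condition therefore holds for the sums only if the sensors are conditionally independent.

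The basic case is thus open: \textit{in which exponential families with dependent sensors can the local sample sums be quantized without loss?}

We answer this for full natural exponential families under two regularity assumptions. The joint law is equivalent to the product of its marginals, and each sensor's observation has a density or is integer valued. Divide the network as finely as possible into independent groups. For scalar observations, Theorem~\ref{thm:scalar} shows that a group of three or more sensors admits just two kinds of dependence, Gaussian and gamma--Poisson. A pair admits two further kinds, and one explicit family of negative binomial pairs remains undecided. The two sides of the classification are far apart. On the list, the sums are exactly optimal at every sample size. Off the list, they are not even asymptotically optimal for one-bit quantizers.

Theorem~\ref{thm:vector} treats vector observations with full support, where only Gaussian dependence is allowed. Theorems~\ref{thm:three} and \ref{thm:two} treat histograms on finite alphabets, where the marginals are unknown and the interaction is known. There, a group of three or more sensors always incurs a loss, however weak its dependence. A pair with a binary member never does, however strong its dependence. For $q$-ary pairs with $q\ge3$ we determine, up to a constant factor, the strength of dependence at which a loss first becomes possible.

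Related questions have been studied in several fields. Willett, Swaszek and Blum \cite{WSB} examined one-bit quantization of a dependent Gaussian pair, and Blocker and Meng \cite{BM} studied distributed preprocessing without a bit constraint. In zero-rate hypothesis testing with positive distributions, histograms attain the optimal error exponents \cite{HA,Wat}. Our results show that they need not attain the limiting Bayesian risk. In team decision theory, it is known that statistics suffice if the data can be regenerated from them using common randomness, and converses are known when the cost is applied directly to the local actions \cite{LRS,Wu,LL}. Lemma~\ref{lem:rep} is that sufficient condition. The converses do not transfer directly, because a fusion center may reinterpret the messages. The same obstacle arises in turning Bell inequalities into communication problems \cite{BZPZ,TZB}, and we borrow the notion of locality from that work.

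Our necessary condition leads to the cuts of Barndorff-Nielsen \cite{BN}. Bar-Lev \emph{et al.}\ \cite{BL} classified the natural exponential families whose one-dimensional marginals are again such families. We rederive the part of their result that we need from the theorem of Morris \cite{Mor}. The families that survive in large groups belong to the simple quadratic class of Casalis \cite{Cas}. These works do not consider quantization, and cuts alone do not settle our question: bivariate Poisson and bivariate gamma families both have them, but only the former keep their sums. Our constructions use a monotonicity property due to Efron \cite{Efr} and an induction on permanents modeled on that of Barvinok \cite{Bar}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:cond} gives one sufficient and one necessary condition for optimality. Sections~\ref{sec:sums} and \ref{sec:hist} classify models for sample sums and for histograms, and Section~\ref{sec:concl} concludes.

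\section{Exponential Families in Decentralized Inference}
\label{sec:model}
\subsection{Observation Model}
Let $X=(X_1,\dots,X_K)$ have law $P$, where $X_i\in\R^{d_i}$ is the part seen by sensor $i$, and put $d=\sum_i d_i$. Assume that $\kappa(\theta)=\log E\,e^{\theta\cdot X}$ is finite near the origin. Let $\Theta$ be the interior of the set where it is finite. The full natural exponential family generated by $P$ is
\[
P_\theta(dx)=e^{\theta\cdot x-\kappa(\theta)}P(dx),\qquad\theta\in\Theta .
\]
The following assumptions hold throughout the paper.
\begin{itemize}
\item[(A1)] $P$ has the same null sets as the product of its $K$ marginals, and no $X_i$ is confined to a hyperplane.
\item[(A2)] Each $X_i$ has a density or takes values in $\Z^{d_i}$.
\end{itemize}
Given $\theta$, the network receives $n$ i.i.d.\ samples from $P_\theta$, and sensor $i$ observes $\Xbf_i=(X_{i1},\dots,X_{in})$. The sums
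\[
T_i=\sum_{t=1}^n X_{it},\qquad T=(T_1,\dots,T_K),
\]
are globally sufficient. Conditional laws given $T$ may therefore be computed under $P$.

By (A1) the covariance $V=\nabla^2\kappa$ is positive definite. The mean $m=\nabla\kappa$ maps $\Theta$ analytically and invertibly onto an open set $M$, and we often use $m$ as the parameter. If $\kappa$ tends to infinity at every finite boundary point of $\Theta$, then $M$ is the interior of the convex hull of the support \cite[Ch.~9]{BN}. For a set $A$ of sensors, $\kappa_A$ denotes the cumulant function of $X_A$.

The \emph{groups} of the network are the blocks of its finest partition into sets of sensors that are mutually independent under $P$. They are the same under every $P_\theta$.

\subsection{Inference With Quantization}
An inference problem consists of a prior on $\Theta$, a cost $\ell(\theta,\hat\theta)\ge0$, and numbers of levels $L_1,\dots,L_K$. Sensor $i$ sends $U_i=\gamma_i(\Xbf_i)$, which takes at most $L_i$ values, and the fusion center decides $\hat\theta=h(U_1,\dots,U_K)$. Let
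\[
R_n=\inf_{\gamma_1,\dots,\gamma_K,h}E\,\ell(\theta,\hat\theta).
\]
Let $R_n'\ge R_n$ be the same infimum over quantizers that depend on $\Xbf_i$ only through $T_i$.

\begin{definition}
The sums are \emph{structurally optimal} if $R_n'=R_n$ for every inference problem and every $n$. They incur a \emph{persistent loss} if there is one inference problem, with a bounded cost, finitely many decisions and $L_1=\dots=L_K=2$, for which
\[
\liminf_{n\to\infty}\,(R_n'-R_n)>0 .
\]
\end{definition}

The first term follows \cite{XZC}. Neither property is affected by an invertible affine change of the observation at a sensor.

\section{Conditions for Structural Optimality}
\label{sec:cond}
\subsection{A Sufficient Condition}
Call the data \emph{locally reproducible} if there are a random element $\Lambda$, independent of the parameter and the data, and maps $\phi_i$ such that
\[
\big(\phi_1(T_1,\Lambda),\dots,\phi_K(T_K,\Lambda)\big)
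\]
has the same conditional law given $T$ as $(\Xbf_1,\dots,\Xbf_K)$. Any private randomization can be included in $\Lambda$.

\begin{lemma}
\label{lem:rep}
If the data are locally reproducible, the sums are structurally optimal.
\end{lemma}
\begin{IEEEproof}
Given $\gamma_1,\dots,\gamma_K$ and $h$, use the quantizers $\gamma_i(\phi_i(T_i,\Lambda))$ with the same $h$. The risk averaged over $\Lambda$ is unchanged, so some fixed value of $\Lambda$ does at least as well.
\end{IEEEproof}

A single sensor can reproduce its data by sampling from the conditional law. Jointly Gaussian data are also locally reproducible. The residuals $X_{it}-T_i/n$ are jointly independent of $T$, so $\Lambda$ can be an independent copy of them. If $X$ consists of independent blocks of coordinates, the blocks can be reproduced separately. The next case is less evident.

\begin{lemma}
\label{lem:binary}
Let two sensors have finite alphabets and a positive joint distribution, and let the first be binary. Then the data are locally reproducible from the two histograms.
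\end{lemma}
\begin{IEEEproof}
Sensor 2 lists its symbols as $y_1,\dots,y_n$ and sets $w_j=P(1,y_j)/P(0,y_j)$. Suppose sensor 1 has $k$ ones. The set $S$ of list positions paired with a one has the law
\[
\mu_k(S)\propto\prod_{j\in S}w_j,\qquad |S|=k,
\]
and the resulting $n$ pairs appear in uniformly random order.

There are nested random sets $S_0\subset\dots\subset S_n$ with $S_k\sim\mu_k$. This is a case of \cite{Efr}, and we give a proof by induction on $n$. Let $e_k$ be the elementary symmetric polynomials in $w_1,\dots,w_{n-1}$. Then
\[
\mu_k(n\in S)=\frac{w_ne_{k-1}}{e_k+w_ne_{k-1}},
\]
which is nondecreasing in $k$ because $e_k^2\ge e_{k-1}e_{k+1}$. Let $I_k$ indicate that one fixed uniform variable falls below this probability. Both $I_k$ and $k-I_k$ are nondecreasing. Take independent nested sets $S'_k$ for the first $n-1$ weights, and let $S_k$ be $S'_{k-I_k}$, with $n$ added if $I_k=1$. These sets are nested and have the required laws.

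Sensor 2 draws this chain, which does not require knowing $k$, and writes its symbols in the order in which they enter it. Sensor 1 writes $k$ ones followed by zeros. The positions paired with a one then form $S_k$. Finally, both sensors apply the same uniform permutation.
\end{IEEEproof}

\subsection{A Necessary Condition}
We need the central limit theorem in total variation. It is classical when all coordinates are continuous or all are integer valued. To cover mixed networks we include a proof based on Mineka's coupling \cite{Lin}.

After an affine change at each integer-valued sensor, we may assume that the differences of its support points generate $\Z^{d_i}$. Let $D\in\R^d$ be independent of everything else, with independent uniform $[0,1)$ entries in the integer coordinates and zeros elsewhere. Put $S=(T+D)/n$. Then $S_i$ determines $T_i$.

\begin{lemma}
\label{lem:clt}
For fixed $m$, the total variation distance between the law of $S$ and $\mathcal N(m,V/n)$ tends to zero.
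\end{lemma}
\begin{IEEEproof}
Suppose that the minimum of $P_\theta$ and its translate by a vector $v$ has mass at least $\eta>0$. With probability at least $\eta$, a sample can then be written as $Y+\xi v$, where $\xi$ is a fair bit independent of $Y$. Condition on everything except these bits. If there are $N$ of them, translating $T$ by $v$ changes its law by at most $(N+1)^{-1/2}$ in total variation. The average of this bound is at most $(\eta n)^{-1/2}$.

One $\eta$ works for all small $v$ in the continuous coordinates, by continuity of translation in $L^1$. By (A1), it can be chosen to work also for a finite set of generators of the integer coordinates. A fractional shift of $T+D$ along an integer coordinate costs no more than a unit shift. Hence translating $T+D$ by any $v\in\R^d$ changes its law by $O((1+|v|)/\sqrt n)$.

Let $Z$ be an independent standard Gaussian vector. Adding $\epsilon Z$ to $\sqrt n(S-m)$ therefore changes its law by $O(\epsilon+n^{-1/2})$. By the ordinary central limit theorem, the density of the smoothed vector converges pointwise, and hence in $L^1$, to that of $\mathcal N(0,V+\epsilon^2I)$. Now let $\epsilon\to0$.
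\end{IEEEproof}

For large $n$, a sensor that keeps only its sum essentially knows its own mean $m_i$. A sensor with raw data knows $m_i$ and also holds its part of a sample from $P_\theta$. We now test whether that sample can be replaced by common randomness.

Take finite sets $\Sc_i\subset\R^{d_i}$ with $\Sc=\prod_i\Sc_i\subset M$, and measurable functions $f_i(\cdot\,;g_i)$ with values $\pm1$, one for each $g_i\in\Sc_i$. They define an \emph{array}
\begin{equation}
\label{eq:array}
p(u|g)=\Pr\{f_i(X_i;g_i)=u_i\text{ for all }i\mid m=g\}
\end{equation}
for $g\in\Sc$ and $u\in\{\pm1\}^K$. The array is \emph{local} if it is a mixture of deterministic rules of the form $u_i=\psi_i(g_i)$.

\begin{lemma}
\label{lem:loss}
If some array \eqref{eq:array} is not local, the sums incur a persistent loss.
\end{lemma}
\begin{IEEEproof}
The local arrays form a polytope, so there are rewards $w(g,u)$ with
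\begin{equation}
\label{eq:sep}
\sum_{g,u}w(g,u)p(u|g)>v:=\max_{\psi}\sum_{g\in\Sc}w(g,\psi(g)).
\end{equation}
Scale them so that $\sum_g\max_u|w(g,u)|\le1/2$. Then $v\ge-1/2$.

We add test states that pin down the fusion rule. Since $M$ is open, there are distinct points $e_i^+,e_i^-\notin\Sc_i$ with $\Ec=\prod_i\{e_i^+,e_i^-\}\subset M$. For $g\in\Ec$, let $w(g,u)=0$ if $g_i=e_i^{u_i}$ for all $i$, and $w(g,u)=-1$ otherwise.

First suppose that sensor $i$ sees only $g_i$, where $g\in\Sc\cup\Ec$. It sends one bit, and the fusion center chooses $u$. We claim that the reward, summed over $g$, is at most $v$. If any test state is answered wrongly, the total is at most $-1/2\le v$. Otherwise every quantizer separates $e_i^+$ from $e_i^-$. After relabeling the messages, the fusion rule is then the identity, and the claim follows from the definition of $v$.

Now define the prior. Draw $g$ uniformly from $\Sc\cup\Ec$ and set $m=g+\epsilon Y$, where $Y$ is independent of $g$ and uniform on $[-1,1]^d$. For small $\epsilon$ we have $m\in M$, and $g_i$ is the unique point of $\Sc_i\cup\{e_i^\pm\}$ nearest to $m_i$. Let the cost of decision $u$ be $1-w(g,u)$.

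With raw data, sensor $i$ recovers $g_i$ from $T_i/n$ with probability tending to one. It sends the sign of its test point, or $f_i(X_{i1};g_i)$ if $g_i\in\Sc_i$. The fusion center outputs the bits received. The law $P_\theta$ is continuous in total variation. By \eqref{eq:sep}, we can therefore fix $\epsilon$ so small that the limiting expected reward exceeds $v/|\Sc\cup\Ec|$.

Consider next a system based on $T$, and hence on $S$. Let $\pi_g$ be the density of $m$ given $g$, and $\varphi_V$ the density of $\mathcal N(0,V)$. By Lemma~\ref{lem:clt} and dominated convergence, the law of $S$ given $g$ is within $o(1)$ of the law with density
\[
s\mapsto\int\pi_g(m)\,\varphi_{V(m)/n}(s-m)\,dm .
\]
Substitute $m=s-z/\sqrt n$. By Fatou's lemma, the lower limit of this density is at least $\pi_g(s)$ almost everywhere. Since both are probability densities, it converges to $\pi_g$ in $L^1$. Thus $(g,S)$ is within $o(1)$ of $(g,g+\epsilon Y)$ in total variation. For each fixed $Y$, the latter is the finite problem considered above. The expected reward is therefore at most $v/|\Sc\cup\Ec|+o(1)$, uniformly over quantizers and fusion rules.
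\end{IEEEproof}

The simplest consequence of locality is that the law of some sensors' outputs cannot depend on the other sensors' inputs. This already restricts the family severely.

\begin{lemma}
\label{lem:cut}
If there is no persistent loss, the following hold.
\begin{enumerate}
\item For $\theta$ near $0$, the law of $X_A$ depends only on $m_A$.
\item For disjoint sets of sensors $A,B$ there are analytic functions $a,b$, vanishing at $0$, such that for $s$ near $0$
\begin{equation}
\label{eq:cut}
E[e^{s\cdot X_B}\mid X_A]=e^{a(s)+b(s)\cdot X_A}\quad P\text{-a.s.}
\end{equation}
\item The groups are the connected components of the graph that joins $i$ and $j$ when $X_i$ and $X_j$ are dependent under $P$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $m,m'$ with $m_A=m'_A$ in a product neighborhood of $m(0)$ inside $M$. Put $\Sc_i=\{m_i,m_i'\}$, and let $f_i$ test membership in an arbitrary Borel set. The array is local by Lemma~\ref{lem:loss}. The two laws of $X_A$ therefore agree on product sets, which proves 1).

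For 2), set the coordinates of $\theta$ outside $A\cup B$ to zero. By the inverse function theorem there is an analytic $b(s)$ such that $(\theta_A,\theta_B)=(b(s),0)$ and $(0,s)$ give the same $m_A$. By 1) they give the same law of $X_A$. Equating the two densities yields \eqref{eq:cut}.

If $X_i$ and $X_j$ are independent under $P$, then \eqref{eq:cut} with $A=\{i,j\}$ and $B=A^c$ shows that they stay independent for $\theta$ near $0$. The corresponding block of $\nabla^2\kappa$ vanishes there. So $\kappa$ is a sum over the components, which are thus mutually independent. A connected component cannot be split further.
\end{IEEEproof}

Under the hypothesis of Lemma~\ref{lem:cut}, write $V_A(m_A)$ for the covariance of $X_A$, with diagonal blocks $V_i(m_i)$ and off-diagonal blocks $V_{ij}(m_i,m_j)$. Equation \eqref{eq:cut} gives
\begin{equation}
\label{eq:kappa}
\kappa_{A\cup B}(\theta_A,s)=a(s)+\kappa_A(\theta_A+b(s)).
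\end{equation}
By analyticity, sensors $i$ and $j$ are dependent exactly when $V_{ij}\not\equiv0$.

\section{Data Reduction With Sample Sums}
\label{sec:sums}
\subsection{Vector Observations With Full Support}
\begin{theorem}
\label{thm:vector}
Assume (A1) and (A2), and let each $X_i$ have support $\R^{d_i}$. Suppose that invertible linear changes at the sensors give $X_i=(Y_i,Z_i)$, where $Y=(Y_1,\dots,Y_K)$ is jointly Gaussian and $Y,Z_1,\dots,Z_K$ are mutually independent. Either part of $X_i$ may be empty. Then the sums are structurally optimal. If there is no such decomposition, they incur a persistent loss.
\end{theorem}
\begin{IEEEproof}
The first claim follows from Lemma~\ref{lem:rep} and the remarks after it. For the second, suppose there is no persistent loss, and apply \eqref{eq:cut} with $A=\{i\}$ and $B=A^c$. Use it first for a countable dense set of $s$ and then extend by continuity. For almost every $x$, the function $s\mapsto a(s)+b(s)\cdot x$ is then a cumulant function on a fixed ball, and hence convex. These $x$ are dense in $\R^{d_i}$. Divide by $|x|$ and let $x$ go to infinity in any direction. It follows that both $b(s)\cdot e$ and $-b(s)\cdot e$ are convex for every vector $e$. So $b$ is linear.

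Normalize each $X_i$ to have identity covariance under $P$, and let $\Sigma_{ij}$ be the cross-covariances. Differentiating \eqref{eq:kappa}, and then exchanging $i$ and $j$, gives
\[
V_{ij}=V_i(m_i)\Sigma_{ij}=\Sigma_{ij}V_j(m_j),\qquad i\ne j .
\]
Since $m_i$ and $m_j$ vary independently, this matrix is constant and equals $\Sigma_{ij}$. Near the origin, therefore,
\[
\kappa(\theta)=\sum_i\kappa_i(\theta_i)+\sum_{i<j}\theta_i^{\top}\Sigma_{ij}\theta_j .
\]
Moreover, the symmetric matrix $\nabla^2\kappa_i$ acts as the identity on the space $\mathcal Y_i$ spanned by the ranges of the $\Sigma_{ij}$, $j\ne i$. Hence $\kappa_i$ is a quadratic on $\mathcal Y_i$ plus a function on $\mathcal Y_i^\perp$. The cross terms involve only the spaces $\mathcal Y_i$. The projections of $X_i$ onto $\mathcal Y_i$ and $\mathcal Y_i^\perp$ are the required $Y_i$ and $Z_i$.
\end{IEEEproof}

\subsection{Scalar Observations}
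Now let every $d_i=1$, with no restriction on the supports. Call a group \emph{admissible} if, after an affine change at each sensor, it has one of the following forms.
\begin{enumerate}
\item A single sensor.
\item A jointly Gaussian group.
\item A \emph{gamma--Poisson group}. Given a gamma variable $G$, the observations are independent Poisson variables with means $\lambda_iG$, except that one sensor may observe $G$ itself.
\item A \emph{binomial pair}, that is, the sum of a fixed number of i.i.d.\ pairs of bits.
\item A \emph{common shock pair} $(Z_1+Z_0,\,Z_2+Z_0)$. Given $G$, the $Z_k$ are independent Poisson variables with means $\lambda_kG$, and $G$ is a constant or a gamma variable.
\end{enumerate}
Call a two-sensor group \emph{exceptional} if, after such a change, its probability generating function is proportional to
\begin{equation}
\label{eq:nb}
(1-\lambda_1z_1-\lambda_2z_2-\lambda_0z_1z_2)^{-\alpha}
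\end{equation}
with $\alpha,\lambda_1,\lambda_2>0$ and $\lambda_0<0$. For $\lambda_0\ge0$, expression \eqref{eq:nb} is of form 3) or 5), with $G$ of shape $\alpha$ and rate $1-\lambda_0-\lambda_1-\lambda_2$.

\begin{theorem}
\label{thm:scalar}
Assume (A1) and (A2), with scalar observations. If every group is admissible, the sums are structurally optimal. If some group is neither admissible nor exceptional, they incur a persistent loss.
\end{theorem}

\begin{IEEEproof}[Proof of optimality]
We show that each admissible group is locally reproducible. Forms 1) and 2) were treated above. For a binomial pair made of $N$ pairs of bits, reproduce all $nN$ pairs of bits by Lemma~\ref{lem:binary} and add them in blocks of $N$.

For forms 3) and 5), let $G_1,\dots,G_n$ be the intensities of the samples, $\Gamma$ their sum, and $\pi_t=G_t/\Gamma$. The vector $\pi$ is constant or Dirichlet. It is independent of $\Gamma$ and of all the Poisson totals. Given $\pi$ and these totals, each count falls independently at time $t$ with probability $\pi_t$. We put an independent copy of $\pi$ in $\Lambda$. In form 3), each counting sensor distributes its $T_i$ counts in this way, and a sensor observing $G$ outputs $T_i\pi$.

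In form 5), the sensors must also share the right number of counts. Given $T=(k,l)$, that number has the law
\[
p_{k,l}(j)\propto\frac{\lambda_0^j\lambda_1^{k-j}\lambda_2^{l-j}}{j!\,(k-j)!\,(l-j)!}\,\nu_{k+l-j}
\]
on $0\le j\le\min(k,l)$, where $\nu_r=E[\Gamma^re^{-(\lambda_0+\lambda_1+\lambda_2)\Gamma}]$. The ratio $\nu_{r+1}/\nu_r$ is constant if $G$ is constant, and proportional to $n\alpha+r$ if $G$ has shape $\alpha$.

There is nothing to share if $l=0$, so let $l\ge1$. As a function of $j$, the ratio $p_{k+1,l}(j)/p_{k,l}(j)$ is proportional to
\[
\frac1{k+1-j}\quad\text{or}\quad1+\frac{n\alpha+l-1}{k+1-j},
\]
respectively, and both are increasing. The ratio $p_{k+1,l}(j+1)/p_{k,l}(j)$ is proportional to $(l-j)/(j+1)$, which is decreasing. Monotone likelihood ratios imply stochastic order. Let $J_k$ be the quantile of $p_{k,l}$ at one uniform variable, the same for all $k$. Then
\[
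J_0=0,\qquad J_k\le J_{k+1}\le J_k+1,\qquad J_k\le l .
\]

Include in $\Lambda$ a sequence of times $\tau_1,\tau_2,\dots$ that are i.i.d.\ with law $\pi$. Sensor 1 places its counts at $\tau_1,\dots,\tau_k$. Sensor 2 knows $l$ and generates the entire sequence $(J_r)$. It places a count at $\tau_r$ whenever $J_r>J_{r-1}$, and places any remaining counts at fresh draws from $\pi$. Exactly $J_k\sim p_{k,l}$ draws are shared, and the others are independent given $\pi$. This is the required law.
\end{IEEEproof}

For the converse we use the theorem of Morris \cite{Mor}. If the variance of a scalar natural exponential family is a polynomial of degree at most two in the mean, then up to an affine change the family is one of six types. The Gaussian and generalized hyperbolic secant families have support $\R$. The other four have variance
\begin{equation}
\label{eq:qvf}
cm^2+\delta m .
\end{equation}
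They are the binomial ($c=-1/N$, $N$ a positive integer), Poisson ($c=0$) and negative binomial ($c=1/\alpha>0$) families, with $\delta=1$, and the gamma family ($c=1/\alpha>0$), with $\delta=0$.

\begin{IEEEproof}[Proof of the converse]
Suppose there is no persistent loss, and fix a group with at least two members. We show that it is admissible or exceptional. Differentiating \eqref{eq:kappa} with $B=\{l\}$ gives
\begin{align}
m_l&=a'+b'\cdot m_A,\qquad (V_{il})_{i\in A}=V_Ab',\label{eq:d1}\\
V_l(m_l)&=a''+b''\cdot m_A+b'^{\top}V_A(m_A)\,b'.\label{eq:d2}
\end{align}
Here $a$ and $b$ are functions of $s=\theta_l$, and $(m_A,s)$ are local coordinates for the family of $X_{A\cup\{l\}}$.

\emph{Step 1: the marginals.} Let $i$ and $l$ be dependent and take $A=\{i\}$, so that $b'\not\equiv0$. Differentiating \eqref{eq:d2} twice in $m_i$ at fixed $s$ gives
\[
b'^2\,V_l''(m_l)=b'^2\,V_i''(m_i).
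\]
The two means vary independently, so $V_i''$ and $V_l''$ equal one constant $2c$. By connectedness, all members of the group belong to Morris's list, with the same $c$.

Suppose some member $X_i$ has support $\R$. As in the proof of Theorem~\ref{thm:vector}, $b(s)=\beta s$. Each neighbor $X_l$ then equals $\beta X_i$ plus independent noise, with $\beta\ne0$, and also has support $\R$. So all members have support $\R$. The argument of Theorem~\ref{thm:vector}, applied to the group, shows that it is jointly Gaussian. We may therefore assume that each member is normalized as in \eqref{eq:qvf}, with $\delta_i\in\{0,1\}$.

\emph{Step 2: the joint transform.} For a set $A$ of members, put $F=e^{-c\kappa_A}$ if $c\ne0$, and $F=\kappa_A$ if $c=0$. Equation \eqref{eq:qvf} becomes $\partial_i^2F=\delta_i\partial_iF$, where $\partial_i=\partial/\partial\theta_i$. Hence $F$ is affine in each of the variables
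\[
z_i=e^{\theta_i}\ \ (\delta_i=1),\qquad z_i=\theta_i\ \ (\delta_i=0).
\]
By analyticity this holds on the whole parameter domain of $X_A$.

If $c\le0$, that domain is the whole space. If $c>0$, then $F$ vanishes at each of its finite boundary points. Otherwise the Laplace transform $F^{-1/c}$ would continue analytically past that point along a ray from the origin. This is impossible, since an endpoint of convergence is a singularity of the Laplace transform of a positive measure \cite{Wid}. In either case, (A1) shows that the mean $m_A$ ranges over the full product of the intervals $(0,N)$ or $(0,\infty)$.

\emph{Step 3: three facts about pairs.} Call a pair of members \emph{simple} if $V_{ij}-cm_im_j$ is an affine function of $(m_i,m_j)$. By analyticity it suffices to check this on an open set.

\emph{(a) A dependent simple pair has $V_{ij}=cm_im_j$ with $c>0$, and its members are not both gamma.} We have $V_{ij}^2<V_iV_j$ on the whole product of intervals. The polynomial $V_{ij}$ therefore vanishes when $m_i=0$ and when $m_j=0$, so its affine part is zero. Then $c=0$ would give independence. If $c<0$, it would also have to vanish at $m_i=N$, which it does not. Two gamma members would give $V_{ij}^2=V_iV_j$.

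\emph{(b) If $V_{ij}=\chi_i(m_i)\chi_j(m_j)\ne0$ on an open rectangle, the pair is simple.} The identity $\partial_jV_i=\partial_iV_{ij}$, divided by $\chi_j$, reads
\[
V_i'\chi_i=V_i\chi_i'+\chi_i^2\chi_j' .
\]
So $\chi_j'$ is a constant $k_j$, and likewise $\chi_i'=k_i$. If $k_i\ne0$, comparing coefficients of $m_i^2$ gives $k_ik_j=c$. If $k_i=0$, then $V_i'$ is constant and $c=0=k_ik_j$. In both cases the pair is simple.

\emph{(c) If $\{i,j\}$ is not simple and $l$ is a third member then, after possibly exchanging $i$ and $j$,}
\begin{equation}
\label{eq:chain}
V_jV_{il}\equiv V_{ij}V_{jl}.
\end{equation}
Insert \eqref{eq:qvf} and \eqref{eq:d1} in \eqref{eq:d2} with $A=\{i,j\}$. The terms in $m_i^2$ and $m_j^2$ cancel, so $b_i'b_j'(V_{ij}-cm_im_j)$ is affine in $m_A$ for each $s$. Hence $b_i'b_j'\equiv0$. By analyticity one factor, say $b_i'$, vanishes identically. Then \eqref{eq:d1} gives $V_{il}=V_{ij}b_j'$ and $V_{jl}=V_jb_j'$, which proves \eqref{eq:chain}.

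\emph{Step 4: three or more members.} Suppose a dependent pair $\{i,j\}$ is not simple. By connectedness, some third member $l$ is dependent on $i$ or on $j$. By \eqref{eq:chain}, $V_{jl}\not\equiv0$. Near a point where $V_{ij}V_{jl}\ne0$ we have
\[
V_{ij}=V_{il}(m_i,m_l)\cdot\frac{V_j(m_j)}{V_{jl}(m_j,m_l)} .
\]
Fixing $m_l$ contradicts (b). So every dependent pair is simple, and $c>0$ by (a).

Since $c\ne0$, an independent pair is not simple. If the group had an independent pair, it would have one with a common neighbor $l$. Then \eqref{eq:chain} would give $V_{il}\equiv0$, a contradiction. Thus $V_{ij}=cm_im_j$ for all pairs, and at most one member is gamma. For the function $F$ of the whole group, this says that $\partial_i\partial_jF=0$ for $i\ne j$. The Laplace transform is therefore
\begin{equation}
\label{eq:gp}
\Big(1-c\sum_i m_i(0)\,(z_i-\delta_i)\Big)^{-1/c},
\end{equation}
which is that of a gamma--Poisson group.

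\emph{Step 5: two discrete members.} Label them 1 and 2. By (A1), every pair of marginal support points has positive probability.

If $c=-1/N$, the generating function is $F^N$, where $F=\sum_{x,y\in\{0,1\}}p_{xy}z_1^xz_2^y$ and $\sum p_{xy}=1$. Positivity of the coefficients of $1$, $z_1$, $z_2$, $z_1^N$ and $z_1^Nz_2$ shows that the four $p_{xy}$ are nonzero with a common sign. They are therefore positive, and the pair is binomial.

If $c=0$, the generating function is proportional to $\exp(\lambda_1z_1+\lambda_2z_2+\lambda_0z_1z_2)$. The coefficients of $z_1$ and $z_2$ give $\lambda_1,\lambda_2>0$. The mean $m_1=z_1(\lambda_1+\lambda_0z_2)$ is positive for all $z_2>0$, so $\lambda_0\ge0$. This is a common shock pair.

If $c>0$, the generating function is $F^{-\alpha}$. The coefficients of $1$, $z_1$ and $z_2$ show that it has the form \eqref{eq:nb} with $\lambda_1,\lambda_2>0$. The pair is admissible or exceptional.

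\emph{Step 6: two members, the first of them gamma.} If the pair is simple, (a) gives \eqref{eq:gp} again. Suppose it is not. We construct an array that is not local, contradicting Lemma~\ref{lem:loss}. The other groups are independent of this one, and we keep their means fixed.

Write $F=F_0(s)-\theta_1F_1(s)$, where $s=\theta_2$ and $F_0,F_1$ are affine in $z_2$. Under every parameter, $X_1/m_1$ has the gamma law with shape $\alpha=1/c$ and mean one. Differentiation gives $m_1=\alpha F_1/F$, so $F_1>0$, and
\begin{align*}
m_2&=\frac{\dot z}{F_1}\Big(\frac{k'm_1}{F_1}-\alpha k\Big),\\
V_{12}&=cm_1m_2+\frac{k\dot z}{F_1}\,m_1 .
\end{align*}
Here $\dot z=dz_2/ds$, and the constants $k,k'$ are defined by $F_1'=k\dot z$ and $F_0F_1'-F_0'F_1=k'\dot z$. We have $k\ne0$ because the pair is not simple, and $k'\ne0$ because otherwise $F$ would factor and the pair would be independent.

Since $k\ne0$, the variable $z_2$ is affine in $F_1$, so $\dot z=O(1+F_1)$. Let $m_2\to\infty$ with $m_1$ fixed, as Step 2 permits. Then $F_1\to0$, and
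\[
\frac{V_{12}}{m_1m_2}-c=\frac{k}{k'm_1/F_1-\alpha k}\to0 .
\]
Together with \eqref{eq:qvf}, this yields
\begin{equation}
\label{eq:agree}
E\,(X_1/m_1-X_2/m_2)^2\to0 .
\end{equation}

By (b), $V_{12}/m_1$ is not a function of $m_2$ alone. So the law of $(X_1/m_1,X_2)$ differs at two means $(g_1,g_2)$ and $(g_1',g_2)$. Choose $x,y$ for which the probabilities of $\{X_1/m_1\le x,\ X_2\le y\}$ at these means differ by some $\eta>0$.

At both of its inputs, sensor 1 reports whether $X_1/m_1\le x$. At input $g_2$, sensor 2 reports whether $X_2\le y$. At a second input $g_2'$, it reports whether $X_2/g_2'\le x$. By \eqref{eq:agree} and continuity of the gamma law, for large $g_2'$ the reports disagree with probability less than $\eta/2$ at each of $(g_1,g_2')$ and $(g_1',g_2')$. If the array were local, we would have $\Pr\{\psi_1(g_1)\ne\psi_1(g_1')\}<\eta$. This contradicts the choice of $\eta$.
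\end{IEEEproof}

The exceptional pairs cannot occur in three important settings, where the classification is complete.

\begin{corollary}
Assume (A1) and (A2), with scalar observations.
\begin{enumerate}
\item If all observations have densities, the sums are structurally optimal if and only if every group is a single sensor or jointly Gaussian.
\item If all observations take finitely many integer values, the sums are structurally optimal if and only if every group is a single sensor or, up to affine changes, a binomial pair.
\item If $K\ge3$ and the network is one group, the sums are structurally optimal if and only if it is Gaussian or, up to affine changes, gamma--Poisson.
\end{enumerate}
In each setting, failure of optimality entails a persistent loss.
\end{corollary}

\subsection{Examples}
\begin{example}
Let $(Y_1,Y_2)$ be zero-mean Gaussian. Its inverse covariance has unknown diagonal entries and a known nonzero off-diagonal entry. The squares $X_i=Y_i^2$ follow a full natural exponential family that is continuous, dependent and not Gaussian. The energies $\sum_tY_{it}^2$ are sufficient both locally and globally, yet they incur a persistent loss.
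\end{example}

\begin{example}
Let $P$ be the law of $X_i=Z_i+Z_0$, where $Z_0,\dots,Z_K$ are independent Poisson variables with positive means. For two counters, the totals are structurally optimal. For three or more, they incur a persistent loss. If the counters share a gamma distributed intensity in place of $Z_0$, the totals are structurally optimal for every $K$.
\end{example}

\section{Data Reduction With Histograms}
\label{sec:hist}
Let sensor $i$ have the alphabet $\{0,\dots,q_i-1\}$ with $q_i\ge2$, and let $P$ be a positive joint distribution. Encode symbol $0$ by the zero vector and the other symbols by the unit vectors of $\R^{q_i-1}$. Then (A1) and (A2) hold and $T_i$ is the local histogram. The family consists of all distributions proportional to $P(x)\prod_iw_i(x_i)$ with positive weights. It has exactly one member for each choice of positive marginals.

\subsection{Three or More Dependent Sensors}
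\begin{theorem}
\label{thm:three}
In this model, if some group has three or more sensors, the histograms incur a persistent loss.
\end{theorem}
\begin{IEEEproof}
Suppose there is no persistent loss, and take distinct sensors $i,j,l$. With $z_0=1$, define
\[
\Psi_{xy}(z)=\sum_wP(X_l=w\mid X_i=x,X_j=y)\,z_w .
\]
These polynomials have degree one and equal $1$ at the all-ones vector. By \eqref{eq:cut} with $A=\{i,j\}$ and $B=\{l\}$,
\[
\Psi_{xy}\Psi_{x'y'}=\Psi_{xy'}\Psi_{x'y}
\]
on an open set, and hence identically. By unique factorization, $\Psi_{xy}\ne\Psi_{xy'}$ implies $\Psi_{xy}=\Psi_{x'y}$ for all $x'$. Thus if one row of $(\Psi_{xy})$ is not constant, every column is constant. The law of $X_l$ given $(X_i,X_j)$ therefore depends on only one of the two.

Call a member of the triple a center if the other two are conditionally independent given it. We have shown that every pair in the triple contains a center. So there are at least two centers, say $i$ and $j$. Then $P(x_l|x_i,x_j)$ depends on neither $x_i$ nor $x_j$. Every triple thus has a member that is independent of the other two. By part 3) of Lemma~\ref{lem:cut}, no group has more than two sensors.
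\end{IEEEproof}

\subsection{Two Dependent Sensors}
Since groups can be reproduced separately, it remains to study a pair. We measure its dependence by the largest log odds ratio
\[
\Delta=\max_{x,x',y,y'}\log\frac{P(x,y)P(x',y')}{P(x,y')P(x',y)} .
\]
It is the same for all members of the family, and it is zero exactly under independence.

\begin{theorem}
\label{thm:two}
In this model, let $K=2$ and $q=\min(q_1,q_2)$.
\begin{enumerate}
\item If $q=2$, or if $\Delta\le1/(40\sqrt q)$, the data are locally reproducible, and the histograms are structurally optimal.
\item For every $q\ge3$ there is a pair of $q$-ary sensors with $\Delta\le34/\sqrt q$ whose histograms incur a persistent loss.
\end{enumerate}
\end{theorem}

Given the histograms, the symbols at the two sensors are paired by a random matching whose normalizing constant is a permanent. We shall generate the matching one pair at a time, using an estimate that is uniform in $n$.

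For a real function $f(x,y)$ on a product of two finite sets, let $\|f\|$ be the least $C\ge0$ such that
\[
f(x,y)=C\,E[\varphi(x)\psi(y)]
\]
for some jointly distributed random functions $\varphi,\psi$ with values in $[-1,1]$. This is the projective tensor norm. It satisfies $\|1\|=1$, and multiplying independent representations gives $\|fg\|\le\|f\|\,\|g\|$. By the geometric series,
\begin{equation}
\label{eq:inv}
\|f-1\|\le\eta<1\ \Longrightarrow\ \|1/f-1\|\le\frac{\eta}{1-\eta}.
\end{equation}

Let $H(x,y)$ be a positive function. For lists $x_1,\dots,x_n$ and $y_1,\dots,y_n$, put $A_{jl}=H(x_j,y_l)$ and
\[
Q_{jl}=\frac{nA_{jl}\per A^{jl}}{\per A},
\]
where $A^{jl}$ omits row $j$ and column $l$. Every row and column of $Q$ has average one. We regard $Q_{jl}$ as a function of the two lists.

\begin{lemma}
\label{lem:per}
If $\|H-1\|\le1/25$, then $\|Q_{jl}-1\|\le1/4$ for all $n$, $j$ and $l$.
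\end{lemma}
\begin{IEEEproof}
Each entry of $A$ is within $1/25$ of $1$ in norm. By \eqref{eq:inv}, the ratio of any two entries is within $(2/25)(25/24)=1/12$ of $1$.

We use induction on $n$. For $n=1$ we have $Q=1$. For $n\ge2$, let $Q'$ be the matrix formed from $A^{jl}$ in the same way, keeping the original row and column labels. For $l'\ne l$, expanding $\per A^{jl'}$ along column $l$ gives
\[
\frac{\per A^{jl'}}{\per A^{jl}}-1=\frac1{n-1}\sum_{k\ne j}Q'_{kl'}\Big(\frac{A_{kl}}{A_{kl'}}-1\Big).
\]
By induction the right side has norm at most $(5/4)(1/12)=5/48$. Expanding $\per A$ along row $j$ gives
\[
\frac1{Q_{jl}}=\frac1n\sum_{l'}\frac{A_{jl'}}{A_{jl}}\cdot\frac{\per A^{jl'}}{\per A^{jl}} .
\]
Hence $\|1/Q_{jl}-1\|\le(13/12)(53/48)-1<1/5$, and \eqref{eq:inv} completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
The case $q=2$ is Lemma~\ref{lem:binary}. Suppose that $q=q_1$ and $\Delta\le1/(40\sqrt q)$. For independent fair signs $\xi_x$, Khintchine's inequality \cite{Sza} states that $E|\sum_x\xi_xv_x|\ge\|v\|_2/\sqrt2$. Every matrix $W$ therefore satisfies
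\begin{align*}
\max_{|\varphi|,|\psi|\le1}\sum_{x,y}W_{xy}\varphi(x)\psi(y)&\ge\sum_yE\Big|\sum_x\xi_xW_{xy}\Big|\\
&\ge\frac1{\sqrt{2q}}\sum_{x,y}|W_{xy}| .
\end{align*}
The left side is the norm dual to $\|\cdot\|$. Thus $\|f\|\le\sqrt{2q}\max|f|$ for functions of one symbol from each alphabet. Take
\[
H(x,y)=\frac{P(x,y)P(0,0)}{P(x,0)P(0,y)} .
\]
Since $|\log H|\le\Delta$, we get $\|H-1\|\le e^{\sqrt2/40}-1<1/25$, so Lemma~\ref{lem:per} applies.

Each sensor writes its histogram as a list. Given the histograms, the data are obtained by drawing a permutation $\sigma$ with probability $\prod_jA_{j\sigma(j)}/\per A$ and ordering the pairs $(x_j,y_{\sigma(j)})$ uniformly. The first pair uses positions $(j,l)$ with probability $Q_{jl}/n^2$. Given that pair, the remaining data have the same description with both lists shortened. It therefore suffices to generate $(j,l)$ locally, and then to repeat with fresh randomness.

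By Lemma~\ref{lem:per}, $Q_{11}-1=\frac14E[\varphi\psi]$, where $\varphi$ is a random function of the first list, $\psi$ is one of the second, and both take values in $[-1,1]$. Let $\varphi_j$ be the value of $\varphi$ after entry $j$ is moved to the front, and define $\psi_l$ likewise. By symmetry of the permanent, $Q_{jl}-1=\frac14E[\varphi_j\psi_l]$. Put
\[
\bar\varphi_j=\frac12\Big(\varphi_j-\frac1n\sum_k\varphi_k\Big)\in[-1,1],
\]
and define $\bar\psi_l$ in the same way. The rows and columns of $(Q_{jl}-1)$ sum to zero, so $Q_{jl}-1=E[\bar\varphi_j\bar\psi_l]$.

The sensors share $(\varphi,\psi)$ and an independent fair sign $\xi$. Sensor 1 picks $j$ with probability $(1+\xi\bar\varphi_j)/n$. Sensor 2, using separate randomness, picks $l$ with probability $(1+\xi\bar\psi_l)/n$. The joint probability is $Q_{jl}/n^2$, which proves 1).

For 2), let $r$ be the largest power of two not exceeding $q-1$, so $r\ge\max(2,q/2)$. Let $(C_{xy})_{1\le x,y\le r}$ be a Hadamard matrix, and set $C_{xy}=0$ for all other pairs of symbols. Take
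\[
P(x,y)\propto e^{\beta C_{xy}},\qquad\beta=6/\sqrt r .
\]
Then $\Delta\le4\beta\le34/\sqrt q$.

We give each sensor $r$ inputs. Input $x$ is the marginal that mixes the uniform distribution on $\{0,x\}$, with weight $1-\eta$, and the uniform distribution on the whole alphabet. A sensor reports $+1$ if its symbol is $0$, and $-1$ otherwise. Fix inputs $(x,y)$ and let $\eta\to0$. Every limit of the joint law lives on $\{0,x\}\times\{0,y\}$ and has uniform marginals. Its correlation $\rho$ satisfies the odds ratio identity $(1+\rho)^2=e^{\beta C_{xy}}(1-\rho)^2$. Hence $\rho=C_{xy}\tanh(\beta/4)$, and
\[
\sum_{x,y=1}^rC_{xy}E[u_1u_2\mid x,y]\to r^2\tanh\frac{3}{2\sqrt r}>r^{3/2}.
\]
The last inequality holds because $\tanh(3v/2)>v$ on $(0,1/\sqrt2]$, by concavity and the value at the right endpoint. For a local array the sum is at most $r^{3/2}$, since $C$ has spectral norm $\sqrt r$. The array is thus not local for small $\eta$, and Lemma~\ref{lem:loss} applies.
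\end{IEEEproof}

\begin{example}
Let binary sensors follow an Ising model with known couplings and unknown external fields. The counts of ones are structurally optimal exactly when the nonzero couplings form a matching. A chain of three sensors incurs a persistent loss even if both of its couplings are arbitrarily small.
\end{example}

\section{Conclusion and Discussions}
\label{sec:concl}
Without quantization, the sample sums of a natural exponential family lose nothing, whatever the dependence between sensors. With quantization, and under (A1) and (A2), this property is rare. In a group of three or more scalar sensors it holds only for the Gaussian and gamma--Poisson families. Pairs have more freedom, including an open set of interactions on every pair of finite alphabets. For $n\ge2$, none of these dependent models satisfies the sufficient condition of \cite{XZC} for the sums.

The optimality results hold for every prior. They therefore apply to every subfamily, such as a pair of hypotheses or a scalar parameter common to all sensors. The loss results use priors spread over open subsets of the full family, and we make no claim that they hold for smaller parameter sets.

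Two further questions are left open. We have not decided the exceptional pairs, namely \eqref{eq:nb} with $\lambda_0<0$. Nor have we classified general vector observations with restricted support, which would include matrix-valued energies and the pairs of finite alphabets not covered by Theorem~\ref{thm:two}.

\end{document}
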